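# The Price of Not Knowing $k$ in Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Furthest point traversal orders a dataset so that, for every $k$, the first $k$ points are a 2-approximation for $k$-center. Bhaskara, Vadgama and Xu made this algorithm robust to $z$ outliers, at the cost of discarding $O(z\log k)$ points. Their version needs a guess for the optimum, so it is tied to one value of $k$. We determine what it costs to untie it.

Suppose that a random ordering of the input must give, for each $k\le K$ and with probability $3/4$, a $(2+\varepsilon)$-approximation from its first $(1+c)k$ points, where $\varepsilon,c\in[0,1]$. In general metric spaces, with no limit on computation, the worst-case number of points that must be discarded is
$$\Theta\Big(z\cdot\min\Big\{K,\ \frac1c,\ \frac1\varepsilon\log\frac2\varepsilon\Big\}\Big).$$
Thus at ratio 2, without extra centers, the logarithmic loss becomes linear. The matching upper bound comes from a new robust form of furthest point traversal, which also gives ratio $4+\varepsilon$ in polynomial time.

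## 1 Introduction

The greedy algorithms for clustering do not need to be told the number of clusters. Furthest point traversal [8] can be stopped after any number $k$ of steps, and it then gives a 2-approximation for $k$-center. Likewise, $k$-means++ [1] gives an expected $O(\log k)$ approximation wherever it is stopped. Such algorithms are called *incremental*. They are useful when $k$ is chosen after exploring the data, or when centers are built one at a time.

Bhaskara, Vadgama and Xu [3] adapted both algorithms to data with $z$ outliers. For $k$-center they keep the ratio 2, up to the accuracy of a guess for the optimal radius. They discard $O(z\log k)$ points using $k$ centers, or $O(z/c)$ points using $(1+c)k$ centers for $c\le1$. Their algorithms still add one center at a time. However, the sampling rule depends on the guess, and the right guess depends on $k$. We ask how much of these guarantees *any* incremental algorithm can retain.

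When $k$ is known, the loss in the number of outliers is only a matter of running time. Charikar et al. [6] gave a polynomial-time 3-approximation with $k$ centers and $z$ outliers, and Chakrabarty, Goyal and Krishnaswamy [4] improved the ratio to 2. For $k$-means, Grunau and Rozhoň [9] obtain ratio $O(1/\delta)$ with $(1+\delta)z$ outliers in time $\widetilde O(nk/\delta)$.

Without outliers, incrementality is well studied. Constant ratios are possible for $k$-median [14, 13], and Kozma [12] recently proved that the best ratio of a $k$-center ordering is exactly 2, even with unlimited computation. Less is known when the two requirements are combined. The sampling rule of Ding, Yu and Wang [7] needs no guess, but its guarantees either use extra centers or hold with probability exponentially small in $k$. The outlier filter of Jiang and Zhou [11] does not use $k$, but it assumes that every optimal cluster has more than $z$ points. We know of no earlier lower bound on the extra outliers that incrementality forces. Nor do we know of an earlier ordering that has a constant ratio and $O(z)$ outliers at every prefix.

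**Formulating incremental clustering with outliers.** An instance is a multiset $X$ of $n$ points in a metric space, together with an integer $z\ge1$. Centers are points of $X$. Let $\mathrm{OPT}_k$ be the least radius within which $k$ centers can cover all but $z$ points. Given an ordering of $X$, we write $S_k$ for its first $k$ points, with $S_k=X$ if $k>n$.

**Definition 1.** *A set $S$ is $(\alpha,\beta)$-good for $k$ if at most $\beta z$ points of $X$ are at distance more than $\alpha\cdot\mathrm{OPT}_k$ from $S$.*

*Let $\beta^*(K,\varepsilon,c)$ be the infimum of all $\beta$ for which every instance has a random ordering with the following property: for each $k\le K$, the set $S_{\lfloor(1+c)k\rfloor}$ is $(2+\varepsilon,\beta)$-good for $k$ with probability at least $3/4$.*

The success probability is the one used in [3], and it is required for each $k$ separately. The ordering may depend on the whole instance, including all of its optimal solutions.

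### 1.1 Our results

**A lower bound for $k$-center.** Our main result applies to every incremental algorithm.

**Theorem 1.1.** *Let $M,N\ge1$ be integers and let $\varepsilon>0$ satisfy $M\le\frac1\varepsilon\ln\frac1{9\varepsilon}$. There is an instance with the following property. For every random ordering, there is a $k\in[2NM,8NM]$ such that $S_{k+\lfloor N/50\rfloor}$ is $(2+\varepsilon,M/30)$-good for $k$ with probability less than $3/4$.*

The parameter $N$ shows that the obstruction persists for arbitrarily large $k$, with a number of extra centers proportional to $k/M$.

**A matching ordering.** The dependence on $\varepsilon$, including the logarithm, is the true one.

**Theorem 1.2.** *For $\varepsilon\in(0,1]$ there is a $\beta=O(\frac1\varepsilon\log\frac2\varepsilon)$ such that every instance has an ordering in which $S_k$ is $(2+\varepsilon,\beta)$-good for $k$, for all $k$ simultaneously. An ordering with $4+\varepsilon$ in place of $2+\varepsilon$ can be computed in deterministic polynomial time.*

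Together with two simple upper bounds, these theorems give the whole tradeoff.

**Theorem 1.3.** *For all integers $K\ge1$ and all $\varepsilon,c\in[0,1]$,*
$$\beta^*(K,\varepsilon,c)=\Theta\Big(\min\Big\{K,\ \frac1c,\ \frac1\varepsilon\log\frac2\varepsilon\Big\}\Big).$$
*The implied constants are absolute, and a term with denominator zero is read as $\infty$.*

This answers the question for both $k$-center theorems of [3]. With exactly $k$ centers and $\varepsilon\le1/K$, their logarithmic loss must be replaced by $\Theta(K)$. At ratio 2 and for unbounded $k$, their tradeoff $O(1/c)$ can be made incremental, and it is then optimal up to a constant.

**Large ratios and $k$-means.** Some loss remains at every ratio, even in one dimension. For $k$-means, let $\mathrm{OPT}_k$ be the least sum of squared distances with $z$ outliers. Call $S$ $(\alpha,\beta)$-good for $k$ if its cost is at most $\alpha\cdot\mathrm{OPT}_k$ after at most $\beta z$ points are discarded.

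**Theorem 1.4.** *For every $\alpha\ge1$ and $\beta<3/2$, there is an instance on the real line in which no ordering has both $S_2$ $(\alpha,\beta)$-good for $2$ and $S_4$ $(\alpha,\beta)$-good for $4$. This holds for $k$-center and for $k$-means.*

In particular, no incremental algorithm can match the $(1+\delta)z$ guarantee of [9], for $\delta<1/2$, with probability above $1/2$ at every $k$.

### 1.2 Overview of techniques

Different values of $k$ can have different outliers. Our lower bound has $M$ disjoint groups of $\Theta(z)$ points, each of which is discarded by a good solution for one value of $k$. A smaller value of $k$ forces the algorithm to place centers in most of the groups, and such a center is wasted when its group's turn comes. The algorithm could make up for this by using a few especially well placed points. A final, larger value of $k$ makes those points useless. This last device also appears in [12]. Consecutive radii must differ by a factor $1+\Theta(\varepsilon)$, and all of them must fit in a range of ratio $\Theta(1/\varepsilon)$. This explains the bound on $M$.

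For the upper bound we count wasted centers, as in [3]. We cannot avoid the outliers of every $k$, so we pay for the waste by keeping many small clusters free of centers. The traversal runs on candidates taken from dense cells. These cells are related to density nets [5] and to the density filters of [10, 11]. In each cell we take the point that stays safe longest, in the spirit of Belady's paging rule [2].

## 2 Warm-up: two upper bounds at ratio 2

Let $O_k$ be the outliers of an optimal solution with $k$ centers. Any set with pairwise distances above $2\,\mathrm{OPT}_k$ has at most $k$ points outside $O_k$. Throughout the paper, the distance to the empty set is $\infty$.

**Observation 1.** $\beta^*(K,0,0)\le K$.

*Proof.* Run furthest point traversal on $X'=X\setminus(O_1\cup\dots\cup O_K)$, and then list the other points. Suppose that $k\le K$ and some $x\in X'$ has $d(x,S_k)>2\,\mathrm{OPT}_k$. Then $S_k\cup\{x\}$ consists of $k+1$ points outside $O_k$ with pairwise distances above $2\,\mathrm{OPT}_k$, which is impossible. $\square$

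The next bound uses the sampling rule of [7], which is also the starting point of [3, Section 2].

**Observation 2.** *For $c>0$, we have $\beta^*(K,0,c)\le4(1+c)/c$.*

*Proof.* Let $B=\lceil4(1+c)z/c\rceil$. In each step, sample uniformly among the $B$ unchosen points furthest from the chosen ones. Once fewer than $B$ remain, list them arbitrarily.

Let $m=\lfloor(1+c)k\rfloor$, and suppose that at least $B$ points are further than $2\,\mathrm{OPT}_k$ from $S_m$. Then the first $m+1$ points were all sampled, and their pairwise distances exceed $2\,\mathrm{OPT}_k$. So at least $m+1-k$ of them lie in $O_k$. Each sample lies in $O_k$ with probability at most $z/B$. By Markov's inequality, this event has probability at most
$$\frac{m+1}{m+1-k}\cdot\frac zB\le\frac{1+c}{c}\cdot\frac zB\le\frac14.\qquad\square$$

## 3 The lower bound

**Notation.** Let $M,N,\varepsilon$ be as in Theorem 1.1, so that $\varepsilon<1/9$. Set
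$$\alpha=2+\varepsilon,\qquad \eta=3\varepsilon,\qquad a_j=(1+\varepsilon)^{-j},\qquad z=30NM,\qquad \Delta=\lfloor N/50\rfloor.$$
The assumption on $M$ gives $a_M\ge\exp(-\varepsilon M)\ge9\varepsilon$. Hence, for $1\le j\le M$,
$$\alpha\eta<a_M,\qquad \alpha a_j<2a_{j-1}\le2a_j+\eta,\qquad 2\alpha<4+\eta.\tag{1}$$

### 3.1 The instance

We use the shortest path metric of a weighted graph, whose vertices we call *sites*.

A *unit of type $j$* has five sites $t,g,h,p,p'$. We call $t$ its *tip*. Its edges are:

- $tg$, of length $\eta$;
- $pg$ and $ph$, of length $a_j$;
- $p't$, $p'g$ and $p'h$, of length $a_{j-1}$.

A *block of type $j$* consists of four units of type $j$ and two *hubs*. The first hub is joined to the four tips, and the second to the eight sites $g,h$. These edges have length 2. The graph has $N$ blocks of each type $j=1,\dots,M$. The second hubs of any two blocks are joined by an edge of length 10.

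The multiset $X$ has $5M$ points at each tip, $Mz$ points at each site $g$ or $h$, and one point at each other site. We call the sites $g,h$ *heavy*. There are $10NM$ single points in all, and the tips of any one type hold $20NM$ points. These two numbers add up to $z$.

**Observation 3.** *The distances satisfy the following.*

1. *In a unit, the only site within $\alpha\eta$ of $h$ is $h$, and the only sites within $\alpha\eta$ of $g$ are $g$ and $t$.*
2. *A unit is at distance at least 2 from all other sites. In a unit of type $j$, $d(g,h)=2a_j$ and $d(t,h)=2a_{j-1}$.*
3. *Sites in different blocks are more than $2\alpha$ apart. A site that is neither a tip nor a hub is more than $2\alpha$ from every tip outside its own unit.*

*Proof.* Every edge other than the edges $tg$ has length at least $a_M>\alpha\eta$, which gives part 1.

The edges leaving a unit have length 2. Inside a unit, $h$ is reached only through $p$ or $p'$. So $d(g,h)=2a_j$ and $d(t,h)=\min\{\eta+2a_j,\,2a_{j-1}\}$, and part 2 follows from (1).

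Different blocks are at least 10 apart. A path from a unit to a tip of another unit uses at least two edges at hubs. If it has only two edges, then it starts at a tip. Otherwise its length is at least $4+\eta>2\alpha$. This gives part 3. $\square$

We examine $M+2$ values of $k$, which we call *levels*:
$$k_0=2NM,\qquad k_i=4NM+4N(i-1)\quad(1\le i\le M+1).$$
Thus $k_1$ is the number of units, and $k_{M+1}=8NM$.

**Observation 4.** *We have $\mathrm{OPT}_{k_0}\le2$, $\ \mathrm{OPT}_{k_i}\le a_i$ for $1\le i\le M$, and $\mathrm{OPT}_{k_{M+1}}\le\eta$.*

*Proof.* We need not cover the single points. At level 0, use all the hubs. At level $M+1$, use all the heavy sites. At a level $1\le i\le M$, also discard the tips of type $i$. In a unit of type $j$, use $p'$ if $j>i$, use $p$ if $j=i$, and use $g$ and $h$ if $j<i$. $\square$

### 3.2 Every ordering fails often

Let $P_i=S_{k_i+\Delta}$. We say that level $i$ *succeeds* if $P_i$ is $(\alpha,M/30)$-good for $k_i$. The main step is a statement about deterministic orderings.

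**Lemma 1.** *In any ordering for which levels $0$ and $M+1$ succeed, more than $M/2$ of the levels $1,\dots,M$ fail.*

We derive the theorem before proving the lemma.

*Proof of Theorem 1.1.* Suppose that each level succeeds with probability at least $3/4$. Let $F$ count the failures among levels $1,\dots,M$, so that $\mathbb E[F]\le M/4$. Levels $0$ and $M+1$ both succeed with probability at least $1/2$. Lemma 1 then gives $\mathbb E[F]>M/4$, a contradiction. $\square$

*Proof of Lemma 1.* A successful level covers all but $Mz/30=NM^2$ points within $\alpha$ times the radius in Observation 4. So it covers every heavy site, and all but at most $NM/5$ tips.

*The last level.* By Observation 3(1), in every unit $P_{M+1}$ has a center at $h$ and a center at $g$ or $t$. Designate one such pair in each unit. This accounts for $k_{M+1}$ centers. Call the other centers of $P_{M+1}$ *strays*. There are at most $\Delta$ strays, and every center at a hub is one.

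*Level 0.* Call a block *marked* if $P_0$ has a center at one of its tips or hubs, and let $b$ be the number of marked blocks. By Observation 3(3), a center covers tips only in its own block. In an unmarked block, it covers at most one. A marked block has four tips and at least one center. So at most $|P_0|+3b$ tips are covered, and
$$3b\ \ge\ 4NM-\frac{NM}5-(2NM+\Delta)\ =\ \frac95NM-\Delta.\tag{2}$$

*The levels in between.* Let $x_i$ count the units of type $i$ whose tip carries a center of $P_0$. Suppose that level $i\in\{1,\dots,M\}$ succeeds. Since $\alpha a_i<2$, every unit contains a center of $P_i$. A unit of type $j$ without strays must contain two centers of $P_i$ in each of the following cases.

- If $j<i$, then each designated center is at distance at least $2a_j\ge2a_{i-1}>\alpha a_i$ from one of $g,h$. Neither suffices alone.
- If $j=i$ and the tip carries a center of $P_0\subseteq P_i$, then that center does not cover $h$, because $d(t,h)=2a_{i-1}>\alpha a_i$.

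At most $\Delta$ units contain strays. Therefore
$$k_i+\Delta\ \ge\ |P_i|\ \ge\ 4NM+4N(i-1)+x_i-\Delta,$$
which gives $x_i\le2\Delta$.

*Counting marked blocks.* Let $F$ be the number of failing levels. At most $\Delta$ blocks are marked through a hub. At most $2\Delta$ blocks of type $i$ are marked through a tip if level $i$ succeeds, and at most $N$ otherwise. Thus $b\le\Delta+2\Delta M+FN$. Combining this with (2),
$$3FN\ \ge\ \frac95NM-4\Delta-6\Delta M\ \ge\ \frac95NM-10\Delta M\ \ge\ \frac85NM.$$
Hence $F\ge8M/15>M/2$. $\square$

## 4 A robust furthest point traversal

We now show how to merge separate solutions, one for each $k$, into one ordering.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$. For each $k\le n$, suppose we are given a number $r_k\ge0$, a set $O_k$ of at most $z$ points, and a partition of $X\setminus O_k$ into at most $k$ clusters of diameter at most $2r_k$. Then we can compute in polynomial time an ordering such that, for every $k\le n$, only $O(\frac z\varepsilon\log\frac2\varepsilon)$ points are further than $(2+\varepsilon)r_k$ from $S_k$.*

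Applied to optimal solutions, this gives the first part of Theorem 1.2. For the second part we use the deterministic polynomial-time algorithm of [4], which finds $k$ centers covering all but $z$ points within radius $2\,\mathrm{OPT}_k$. We then apply Theorem 4.1 with $\varepsilon/2$.

**Notation.** Let $\mathrm{Ball}(x,r)$ be the set of points of $X$ within distance $r$ of $x$. Set
$$\gamma=\frac{\varepsilon}{10},\qquad B=z\left\lceil\frac{3\ln(1/\gamma)}{\ln(1+\gamma)}\right\rceil.$$
Then $B\ge6z$ and $B=O(\frac z\varepsilon\log\frac2\varepsilon)$. We assume $n\ge B$ and $\mathrm{diam}(X)>0$, as otherwise any ordering works.

A solution for $k$ is also one for $k+1$, so we may assume $r_1\ge r_2\ge\cdots$. Call the index 1 *critical*. Call $k>1$ critical if $(1+\gamma)r_k<r_{k'}$, where $k'$ is the last critical index before $k$. Every $k$ then has a critical $k'\le k$ with $r_{k'}\le(1+\gamma)r_k$.

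### 4.1 The algorithm

**Epochs.** For integers $s\ge0$, let $D_s=\gamma^s\,\mathrm{diam}(X)$. Let $\lambda(s)$ be the largest $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le2z$ such that fewer than $B$ points $x$ have $|\mathrm{Ball}(x,D_s)|<\lambda$. This function is non-increasing. Let its distinct values be $\lambda_0>\dots>\lambda_E$. Since $n\ge2z$, we have $\lambda_0>z$.

*Epoch $e$* consists of the scales $D_s$ with $\lambda(s)=\lambda_e$. Let $u_e$ be its largest scale. For $e<E$, let $\ell_e$ be its smallest scale, and set $\ell_E=0$. Then $\ell_{e+1}\le u_{e+1}=\gamma\ell_e$. The definition of $\lambda(s)$ gives two facts.

- **(F1)** The set $A_e=\{x:|\mathrm{Ball}(x,\ell_e)|<\lambda_e\}$ has fewer than $B$ points.
- **(F2)** If $e\ge1$, then $\lambda_e\le z$, and at least $B$ points $x$ have $|\mathrm{Ball}(x,u_e)|<2\lambda_e$.

For $e=E$, fact (F1) holds because $\mathrm{Ball}(x,D_s)=\mathrm{Ball}(x,0)$ for large $s$.

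**Outliers near the end of an epoch.** Let $W_e$ be the union of the sets $O_k$ over all critical $k$ with $\gamma^2\ell_e<r_k<\ell_e/\gamma$. Critical radii differ by factors above $1+\gamma$, so $|W_e|\le B$.

A critical $k$ *belongs* to the largest $e\ge1$ with $r_k\le\gamma u_e$, or to $e=0$ if there is no such index. If $k$ belongs to $e<E$, then $r_k>\gamma u_{e+1}=\gamma^2\ell_e$. Hence, whenever $k$ belongs to $e$,
$$O_k\subseteq W_e\qquad\text{or}\qquad\ell_e\le\gamma r_k.\tag{3}$$

We say that a point *touches* a cluster of the $k$th solution if it is within $\gamma r_k$ of a member of that cluster. Two points touching the same cluster are within $\rho_k:=(2+2\gamma)r_k$ of each other.

**Lemma 2.** *Let the critical index $k$ belong to $e$. Let $P\subseteq X\setminus(A_e\cup W_e)$ have pairwise distances above $\rho_k$. Then at most $z/\lambda_e$ points of $P$ touch no cluster of the $k$th solution.*

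**Reserves.** The next lemma supplies the clusters that pay for wasted centers. One small set works for all the indices that belong to an epoch.

**Lemma 3.** *For each $e\ge1$, we can compute a set $R_e$ of at most $4B$ points with the following property. For every critical $k$ belonging to $e$, at least $(B-z)/(2\lambda_e)$ clusters of the $k$th solution are touched only by points of $R_e$.*

Set $R_0=\emptyset$ and $T_e=A_e\cup W_e\cup R_e$, so that $|T_e|\le6B$. These are the points we would like to avoid for epoch $e$. Set $T_e=\emptyset$ for $e\notin\{0,\dots,E\}$.

**Candidates.** For each epoch $i$, take a maximal set $Z\subseteq X\setminus A_i$ with pairwise distances above $2\ell_i$. Assign every point within $2\ell_i$ of $Z$ to a nearest member of $Z$. The resulting *cells* are disjoint, cover $X\setminus A_i$, and have diameter at most $4\ell_i$. The cell of $y\in Z$ contains $\mathrm{Ball}(y,\ell_i)$, so it has at least $\lambda_i$ points.

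Define
$$\mathrm{next}_i(x)=\min\{e\ge i-3:\ x\in T_e\},$$
with $\min\emptyset=\infty$. From each cell take one point that maximizes $\mathrm{next}_i$. Put this point in the *candidate set* $V_i$ if its value is at least $i+10$.

**Lemma 4.** *The candidate sets satisfy the following.*

1. *For every epoch $i$, all but $78B$ points are within $4\ell_i$ of $V_i$.*
2. *For every epoch $e$, we have $\sum_{i\le e+3}|V_i\cap T_e|\le B/(4\lambda_e)$, where $i$ ranges over epochs. For $e=0$ the sum is zero.*

---

**Algorithm 1** Robust furthest point traversal

**Input:** points $X$, candidate sets $V_0,\dots,V_E$, scales $\ell_0,\dots,\ell_E$
**Output:** an ordering of $X$

1. Start with an empty list $S$.
2. **for** $i=0,\dots,E$ **do**
3. &emsp; **while** some $x\in V_i$ has $d(x,S)>(2+2\gamma)\ell_i/\gamma$ **do**
4. &emsp;&emsp; append to $S$ a point of $V_i$ furthest from $S$.
5. Append the remaining points in any order, and **return** $S$.

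---

The number of scales to examine is logarithmic in the aspect ratio of $X$. So the whole construction takes time polynomial in the input size.

### 4.2 Analysis

We first derive Theorem 4.1 from Lemmas 2–4, whose proofs are in Section A.

*Proof of Theorem 4.1.* Fix a critical $k$ belonging to $e$. Let $f$ be the first epoch with $\ell_f\le\gamma r_k$, which exists because $\ell_E=0$. We have $f\le e+3$. This is clear if $e+3>E$, and otherwise $\ell_{e+3}\le\gamma^3\ell_e<\gamma r_k$.

The threshold in line 3 exceeds $\rho_k$ in all rounds before $f$, and it is at most $\rho_k$ in round $f$. So there is a first moment in round $f$ at which every point of $V_f$ is within $\rho_k$ of the list. Let $S$ be the list at that moment. Its pairwise distances exceed $\rho_k$. By Lemma 4(1), all but $78B$ points are within $\rho_k+4\ell_f\le(2+6\gamma)r_k$ of $S$.

We claim that $|S|\le k$. Distinct points of $S$ cannot touch the same cluster. By Lemma 2, the points of $S\setminus T_e$ therefore touch at least
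$$|S|-|S\cap T_e|-\lfloor z/\lambda_e\rfloor$$
clusters. Since $f\le e+3$, Lemma 4(2) bounds $|S\cap T_e|$. If $e=0$, both subtracted terms vanish and the claim follows.

If $e\ge1$, none of these clusters is among those given by Lemma 3, because $R_e\subseteq T_e$. Thus
$$k\ \ge\ |S|-\frac{B}{4\lambda_e}-\frac z{\lambda_e}+\frac{B-z}{2\lambda_e}\ =\ |S|+\frac{B-6z}{4\lambda_e}\ \ge\ |S|.$$

So $S\subseteq S_k$, and $S_k$ covers all but $78B$ points within $(2+6\gamma)r_k$. For an arbitrary $k$, apply this to a critical $k'\le k$ with $r_{k'}\le(1+\gamma)r_k$. The resulting radius is at most $(2+6\gamma)(1+\gamma)r_k\le(2+\varepsilon)r_k$. $\square$

### 4.3 The full tradeoff

*Proof of Theorem 1.3.* Let $\mu$ be the minimum in the statement. The function $\beta^*$ is non-increasing in $\varepsilon$ and in $c$. So Observations 1 and 2 and Theorem 1.2 give $\beta^*=O(\mu)$.

For the lower bound, first note that $\beta^*\ge1$. Indeed, take $z+1$ points at one location and $z$ points at distinct other locations. Then $\mathrm{OPT}_1=0$, and two centers leave at least $z-1$ points uncovered. Now let $z$ grow.

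We may thus assume that $\mu$ exceeds a large constant. If $\varepsilon=0$, replace it by a positive number small enough to leave $\mu$ unchanged. Set
$$M=\Big\lfloor\min\Big\{\frac K8,\ \frac1{400c},\ \frac1\varepsilon\ln\frac1{9\varepsilon}\Big\}\Big\rfloor=\Omega(\mu),$$
and apply Theorem 1.1 with $N=1$. Every $k\le8M$ satisfies $k\le K$ and $\lfloor(1+c)k\rfloor=k$. Hence $\beta^*\ge M/30$. $\square$

For any $N$, the condition $c\le1/(400M)$ gives $ck\le N/50$ for all $k\le8NM$. So when $k$ is unbounded, the lower bound remains valid even if any finite set of values of $k$ is exempted.

## 5 An example on the line

*Proof of Theorem 1.4.* Choose an even $z$ with $3z/2-1>\beta z$, and choose $D>3\alpha z+1$. The instance has four groups:

- $2z$ points at $0$ together with $2z$ points at $1$;
- $z$ distinct points in $[D,D+1]$;
- $z/2$ points at $2D$;
- $z/2$ points at $3D$.

Discarding the last two groups shows that $\mathrm{OPT}_2\le3z$, for either objective. Discarding the second group shows that $\mathrm{OPT}_4=0$.

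Different groups are at distance at least $D-1>3\alpha z$. So a good $S_2$ must discard every group in which it has no center. Unless its centers lie in the first two groups, it discards at least $3z/2$ points. Thus a good $S_2$ contains a point of $[D,D+1]$.

A good $S_4$ must discard every point that is not at the location of a center. If $S_4$ contains a point of $[D,D+1]$, then it keeps at most $1+2z+2z+z/2$ of the $6z$ points. It therefore discards at least $3z/2-1>\beta z$ points. $\square$

## 6 Conclusion

We determined, up to absolute constants, how many outliers an incremental algorithm for metric $k$-center must discard at ratios between 2 and 3. At ratio 2 with exactly $k$ centers, the dependence on $k$ introduced by the guess in [3] cannot be removed without an exponentially larger outlier factor.

Two questions remain. Our ordering with ratio $2+\varepsilon$ is built from optimal solutions, and we do not know whether polynomial time allows a ratio below 4 with $O(z)$ outliers. For $k$-means we proved only a lower bound, and we do not know whether a constant ratio with $O(z)$ outliers is possible for all $k$ at once.

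## A Supplementary material

### A.1 Separated points touch clusters

*Proof of Lemma 2.* We use (3). If $O_k\subseteq W_e$, then every point of $P$ lies in a cluster.

Otherwise $\ell_e\le\gamma r_k$. The sets $\mathrm{Ball}(x,\ell_e)$ for $x\in P$ are then disjoint. Each has at least $\lambda_e$ points, since $x\notin A_e$. If $x$ touches no cluster, then its ball is contained in $O_k$. This can happen for at most $z/\lambda_e$ points $x$. $\square$

### A.2 Constructing the reserves

*Proof of Lemma 3.* Write $u=u_e$ and $\lambda=\lambda_e$. Every critical $k$ belonging to $e$ has $\rho_k\le(2+2\gamma)\gamma u\le u/2$. Let
$$Y=\{y\in X:\ |\mathrm{Ball}(y,u/2)|<2\lambda\}.$$

*Case 1: $|Y|\le4B$.* Take $R_e=Y$, and fix a critical $k$ belonging to $e$. By (F2), at least $B-z$ points $x\notin O_k$ have $|\mathrm{Ball}(x,u)|<2\lambda$. The cluster of such an $x$ lies in this ball, so it has fewer than $2\lambda$ points. Hence these points lie in at least $(B-z)/(2\lambda)$ clusters. If $y$ touches the cluster of such an $x$, then $d(x,y)\le u/2$. So $\mathrm{Ball}(y,u/2)\subseteq\mathrm{Ball}(x,u)$, and $y\in Y$.

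*Case 2: $|Y|>4B$.* The set $Y'=Y\setminus(A_e\cup W_e)$ has more than $2B$ points. Greedily choose $J=\lceil B/\lambda\rceil$ points $y_1,\dots,y_J\in Y'$ with pairwise distances above $u/2$. This is possible because $J-1$ balls of radius $u/2$ around points of $Y$ contain fewer than $2B$ points in total. Take
$$R_e=\bigcup_{j\le J}\mathrm{Ball}(y_j,u/2).$$
Then $|R_e|\le2\lambda J\le2B+2\lambda\le4B$.

Fix a critical $k$ belonging to $e$. By Lemma 2, at least $(B-z)/\lambda$ of the points $y_j$ touch a cluster, and no two touch the same one. Any point that touches the same cluster as $y_j$ is within $\rho_k\le u/2$ of $y_j$, so it lies in $R_e$. $\square$

### A.3 Properties of the candidates

*Proof of Lemma 4.* A point further than $4\ell_i$ from $V_i$ lies in $A_i$ or in a cell that contributes no candidate. In both cases it lies in $T_{i-3}\cup\dots\cup T_{i+9}$. This union has at most $13\cdot6B=78B$ points, which proves part 1.

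For part 2, let $i\le e+3$ and $x\in V_i\cap T_e$. Then $i+10\le\mathrm{next}_i(x)\le e$. So $m:=e-i$ is at least 10, which is impossible when $e=0$. Since $x$ maximizes $\mathrm{next}_i$ in its cell, the whole cell lies in $T_{i-3}\cup\dots\cup T_e$. This union has at most $6B(m+4)$ points. The cells of epoch $i$ are disjoint, and each has at least $\lambda_i\ge2^m\lambda_e$ points. Therefore
$$\sum_{i\le e+3}|V_i\cap T_e|\ \le\ \frac{6B}{\lambda_e}\sum_{m\ge10}\frac{m+4}{2^m}\ =\ \frac{6B}{\lambda_e}\cdot\frac{15}{512}\ \le\ \frac{B}{4\lambda_e}.\qquad\square$$
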